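\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}[section]

\title{The Critical Model-Size Cap in Bayesian\\ Ultrahigh-Dimensional Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian screening method of Shang and Li uses a Gaussian slab with variance factor $c=p^d$ and a prior on the models of size at most $t$. Its theory requires $t=o(n/\log p)$ and eigenvalue conditions on all candidate models. We determine how large $t$ can be when the model prior is uniform. We assume $\log n=o(\log p)$, $\liminf d>2$, the usual signal conditions, normalized columns, and a lower sparse eigenvalue bound of an order $r$ much larger than the true model size. For every such design, a determinantal index locates the slab variance needed for posterior consistency, essentially within a factor $p^2$. The resulting threshold is sharp when $d\to\infty$, the regime studied by Shang and Li. Over these designs, the largest cap that guarantees consistency has exact order $r\log c$. If $r\log c\,\log\log c=o(n)$, we construct a nearly isometric design on which the posterior mode also fails at this order. No design admits a cap beyond $(1+o(1))dn/2$, which exceeds $n$, and Gaussian and sub-Gaussian designs attain this bound. Just above it, for independent Gaussian covariates and moderate coefficients, a posterior draw contains no true variable with probability tending to one, although the mode is still the true model.
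\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{model}
Y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma_0^2I_n),
\end{equation}
where $X=(X_1,\ldots,X_p)$ is an $n\times p$ matrix and $\beta^0$ has support $\gamma^0$ of size $s\ge1$. We work in the ultrahigh-dimensional regime $\log n=o(\log p)$. A Bayesian selection procedure is \emph{posterior consistent} if the posterior probability of $\gamma^0$ tends to one in probability. We ask how large the candidate models may be before this property is lost.

For growing $p\le n$, posterior consistency was proved in \cite{SC11,JR12}. Shang and Li \cite{SL13} reached $p\gg n$ by combining independent $N(0,c\sigma^2)$ slabs with a cap $t$ on the model size. Their Theorem 3.1 shows that the choice of $t\ge s$ does not matter within a certain range. It requires $\log p=o(\log c)$, $t\log p=o(n)$, and eigenvalue bounds for all models up to the cap. These bounds follow from the sparse Riesz condition \cite{ZH08} of order $2t$. Their computations lie well outside this range: the model size is bounded only by $n/2$, and $c$ is on the scale of $p^3$.

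Later work either keeps a cap of order $n/\log p$ or changes the prior so that no cap is needed. For unknown error variance, Narisetty and He \cite[Theorem 4.2]{NH14} and Li, Dutta and Roy \cite[Theorem 2]{LDR20} exclude models of dimension beyond $s+O(n/\log p)$, even though they use inclusion probabilities of order $1/p$. The uncapped procedures of \cite{AL14,CSV15,YWJ16} put a penalty on every included variable through the model prior. The uniform prior has no such penalty. A large model is then penalized only through a determinant, which hardly grows when a new column lies near the span of the others. To our knowledge, no consistency result is available for this prior when the cap is of larger order than the eigenvalue condition, and no limit on the cap is known.

In this paper we find that limit. Write $c=p^d$. Under Assumptions \ref{A1} and \ref{A2} below, which include $\liminf d>2$ and a lower sparse eigenvalue bound of order $r\gg s$, we prove the following.
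\begin{enumerate}[(1)]
\item \emph{Every design.} An index $c_*$, depending only on $X$ and $t$, governs the posterior. For any fixed $\tau>0$, consistency holds if $c^{1-\tau}\ge p^2c_*$, and fails if $c\le p^{-\tau}c_*$. When $\log p=o(\log c)$, as in \cite{SL13}, this is a sharp threshold.
\item \emph{The worst design.} All caps from $s$ up to a constant times $r\log c$ give consistency, with no assumption on sets of more than $r$ columns. This order cannot be improved. If $r\log c\,\log\log c=o(n)$, it cannot be improved even for the posterior mode.
\item \emph{The best design.} Consistency fails for every design when $t\ge(1+\tau)dn/2$. It holds for Gaussian and sub-Gaussian designs when $s\le t\le(1-\tau)dn/2$.
\end{enumerate}
The lower bounds concern this posterior distribution. They do not restrict other selection procedures.

The obstruction is that $q$ columns lying near an $m$-dimensional subspace generate $\binom qt$ models, each with a penalty of only about $c^{-m/2}$. The main work is to show that there is essentially no other obstruction. We assign to each model a subset of maximal volume, in the spirit of \cite{GT01}, and show that this subset confines the rest of the model to a set of columns with a controlled determinant. Counting through a small identifying subset is the idea of the container method \cite{KW82}. We also adapt the packing argument behind lower bounds for sparse recovery \cite{DIPW10,FPRU10}, and use a standard change of measure for posterior probabilities; see, e.g., \cite{GV07}.

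Section \ref{sec:model} describes the model and defines the index. Section \ref{sec:main} states the results, and Section \ref{sec:concl} discusses their limits. The appendix contains the proofs.

\section{The hierarchical model and a crowding index of the design}\label{sec:model}

We identify a model $\gamma$ with a subset of $[p]=\{1,\ldots,p\}$. Let $X_\gamma$ be the corresponding submatrix, $G_\gamma=X_\gamma^TX_\gamma$, and $P_\gamma$ the projection onto the span of $X_\gamma$. The smallest eigenvalue of a matrix is denoted by $\lambda_-(\cdot)$, and empty determinants equal one. Put $\psi=\min_{j\in\gamma^0}|\beta_j^0|$. The quantities $p,s,r,t,c,\psi$ depend on $n$, while $\sigma_0$ is fixed.

We use the hierarchy of \cite{SL13}, with a common variance-control parameter $c$ and the uniform size-control prior:
\[
Y\mid\beta,\sigma^2\sim N(X\beta,\sigma^2I_n),\qquad
\beta_\gamma\mid\gamma,\sigma^2\sim N(0,c\sigma^2I),\qquad
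1/\sigma^2\sim\chi^2_\nu,\qquad
\pi(\gamma)\propto 1\{|\gamma|\le t\}.
\]
Here $\beta_j=0$ for $j\notin\gamma$, and $\nu>0$ is fixed. The posterior probability of a model with $|\gamma|\le t$ is
\begin{equation}\label{post}
\Pi_t(\gamma)=\frac{w(\gamma)}{\sum_{|\gamma'|\le t}w(\gamma')},\qquad
w(\gamma)=\det(W_\gamma)^{-1/2}(1+Q_\gamma)^{-(n+\nu)/2},
\end{equation}
where $W_\gamma=I+cG_\gamma$ and
\begin{equation}\label{ridge}
Q_\gamma=Y^T(I_n+cX_\gamma X_\gamma^T)^{-1}Y=\min_b\left\{\|Y-X_\gamma b\|^2+\|b\|^2/c\right\}.
\end{equation}
The selected model $\widehat\gamma_t$ maximizes (\ref{post}). The formula is valid for every $t\le p$, so we drop the restriction $t<n$ made in \cite{SL13}. Note that $\Pi_t(\gamma^0)$ is nonincreasing in $t\ge s$.

For a nonempty $J\subset[p]$, let
\[
S_J=\frac1{|J|}\sum_{j\in J}X_jX_j^T,\qquad N_t(|J|)=\sum_{k=0}^t\binom{|J|}k .
\]
The \emph{crowding index} of the design is
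\begin{equation}\label{index}
c_*=c_*(X,t)=\min\left\{x\ge1:\ \det(I_n+xS_J)^{1/2}\ge N_t(|J|)\ \text{ for all nonempty }J\subset[p]\right\}.
\end{equation}
It is the least scale at which, in every set of columns, the determinant outweighs the number of available models. It does not involve $Y$ or $\beta^0$.

\section{Main results}\label{sec:main}
\renewcommand{\theAssumption}{A.\arabic{Assumption}}

Throughout, $d=\log c/\log p$, which may diverge, and $\tau\in(0,1)$ is an arbitrary constant. The design is nonrandom until Section \ref{sec:random}.

\begin{Assumption}\label{A1}
There are a constant $\lambda\in(0,1)$ and integers $r$ with $s=o(r)$ such that $\|X_j\|^2\le2n$ for all $j$, and $\lambda_-(G_\gamma)\ge\lambda n$ whenever $1\le|\gamma|\le r$.
\end{Assumption}

\begin{Assumption}\label{A2} As $n\to\infty$,
\begin{enumerate}[(i)]
\item $\log n=o(\log p)$;
\item $c\ge p^{2+\delta}$ for a constant $\delta>0$;
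\item $s\log c=o(n)$, $\log c=o(n\psi^2)$ and $\|\beta^0\|^2=O(c)$.
\end{enumerate}
\end{Assumption}

\begin{Remark}
Assumption \ref{A1} is a column normalization together with the lower half of the sparse Riesz condition. It forces $r\le n$. Its order $r$ is not tied to $t$, and $r/s$ may diverge arbitrarily slowly. Parts (ii) and (iii) of Assumption \ref{A2} follow from Assumption A.3 of \cite{SL13}. Part (i) holds, for example, when $\log p$ is a positive power of $n$.
\end{Remark}

\subsection{When the design is given}

Our first result describes the posterior through the crowding index.

\begin{Theorem}\label{thm:index}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $s\le t\le n^2$.
\begin{enumerate}[(i)]
\item If $c^{1-\tau}\ge p^2c_*(X,t)$, then $\Pi_t(\gamma^0)\to1$ in probability.
\item If $c\le p^{-\tau}c_*(X,t)$, then $\Pi_t(\gamma^0)\to0$ uniformly in $Y\in\mathbb R^n$.
\end{enumerate}
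In particular, when $\log p=o(\log c)$, posterior consistency holds if $\limsup\log c_*/\log c<1$ and fails if $\liminf\log c_*/\log c>1$.
\end{Theorem}

The restriction $t\le n^2$ loses nothing. Indeed $d=o(n)$, so the next result, with $\rho=n$, rules out all larger caps.

\begin{Theorem}\label{thm:ceiling}
Suppose Assumption \ref{A2} holds, $\|X_j\|^2\le2n$ for all $j$, and $\operatorname{rank}(X)\le\rho\le n$ with $s=o(\rho)$. If $t\ge(1+\tau)d\rho/2$, then $\Pi_t(\gamma^0)\to0$ uniformly in $Y\in\mathbb R^n$.
\end{Theorem}

\subsection{When only the sparse Riesz condition is known}

We now find the worst case under Assumption \ref{A1}. The lower bounds hold for designs that satisfy the stronger, two-sided condition
\begin{equation}\label{rip}
\lambda I\preceq G_\gamma/n\preceq(2-\lambda)I,\qquad 1\le|\gamma|\le r,
\end{equation}
where the constant $\lambda$ may be as close to one as we like.

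\begin{Theorem}\label{thm:worst}
Suppose Assumption \ref{A2} holds, $s=o(r)$, and $\lambda\in(0,1)$ is fixed. There are positive constants $a_0=a_0(\lambda,\delta)$ and $A_0=A_0(\lambda)$ with the following properties.
\begin{enumerate}[(i)]
\item If Assumption \ref{A1} holds and $s\le t\le a_0r\log c$, then $\Pi_t(\gamma^0)\to1$ in probability.
\item Let $t\ge A_0r\log c$. If $A_0r\log p\le n$, there are designs satisfying (\ref{rip}) for which $\Pi_t(\gamma^0)\to0$ uniformly in $Y$. If $A_0r\log p>n$, this conclusion holds for every design satisfying Assumption \ref{A1}.
\end{enumerate}
\end{Theorem}

Part (i) gains a factor $\log c$ over the range in which the eigenvalue condition applies directly. The gain is at least a power of $n$ when $\log p$ is a power of $n$. The candidate models may then include models with exactly collinear columns.

A small value of $\Pi_t(\gamma^0)$ does not imply that $\widehat\gamma_t$ is wrong, a distinction already made in \cite{SC11}. One might therefore hope that the selected model tolerates a cap of larger order. In general it does not.

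\begin{Theorem}\label{thm:mode}
Suppose Assumption \ref{A2} holds, $s=o(r)$, $r\log c\,\log\log c=o(n)$, and $\lambda\in(0,1)$ is fixed. There are a constant $A_1=A_1(\lambda)$ and designs satisfying (\ref{rip}) such that, for $t\ge A_1r\log c$,
\[
\Pr(\widehat\gamma_t=\gamma^0)\to0\qquad\text{and}\qquad|\widehat\gamma_t|/s\to\infty\ \text{ in probability}.
\]
\end{Theorem}

The construction places many columns in a low-dimensional subspace and perturbs each by a vector of length $c^{-1/2}$. The perturbations have a negligible effect on (\ref{rip}). In a large model, however, the main components can cancel, and coefficients of order $\sqrt c$ then let the perturbations fit the noise.

\subsection{When the design is random}\label{sec:random}
\renewcommand{\theAssumption}{B.\arabic{Assumption}}
\setcounter{Assumption}{0}

We next show that the bound $dn/2$ of Theorem \ref{thm:ceiling} is attained. Here $\beta^0$ is nonrandom and $X$ is independent of $\epsilon$.

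\begin{Assumption}\label{B1}
Assumption \ref{A1} holds with probability tending to one. For each fixed $\eta>0$ and all large $n$, almost surely,
\[
\Pr\left(\dist(X_j,V)\le1\mid X_i,\ i\ne j\right)\le1/p
\]
for all $j$ and all subspaces $V\subset\mathbb R^n$ of dimension at most $(1-\eta)n$.
\end{Assumption}

\begin{Proposition}\label{prop:B1}
Under Assumption \ref{A2}, Assumption \ref{B1} holds in each of the following cases.
\begin{enumerate}[(a)]
\item The rows of $X$ are iid $N(0,\Sigma)$, where $\Sigma_{jj}=1$ and $\lambda_-(\Sigma)\ge\lambda_0$ for a constant $\lambda_0>0$.
\item The entries of $X$ are iid from a fixed sub-Gaussian law with mean zero and variance one.
\end{enumerate}
\end{Proposition}

\begin{Theorem}\label{thm:random}
Suppose Assumptions \ref{A2} and \ref{B1} hold. Then, in probability,
\[
\Pi_t(\gamma^0)\to\begin{cases}1,& s\le t\le(1-\tau)dn/2,\\ 0,& t\ge(1+\tau)dn/2.\end{cases}
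\]
Moreover, $\Pr(\widehat\gamma_t=\gamma^0\text{ for all }s\le t\le p)\to1$.
\end{Theorem}

For these designs, which include the AR(1) designs simulated in \cite{SL13}, every cap between $s$ and $n$ gives consistency. For $c=p^3$ the critical cap is $3n/2$. The last result shows that the failure above the critical cap can be complete.

\begin{Theorem}\label{thm:nothing}
Suppose Assumption \ref{A2} holds, $X$ has iid $N(0,1)$ entries, and $\|\beta^0\|^2\le p$. If $t\ge(1+\tau)dn/2$ and $st=o(p)$, then
\[
\sum_{|\gamma|\le t,\ \gamma\cap\gamma^0\ne\emptyset}\Pi_t(\gamma)\to0\quad\text{in probability}.
\]
\end{Theorem}

Thus, with probability tending to one, an exact posterior draw equals the true model below the critical cap and is disjoint from it just above. The mode is the true model on both sides.

\begin{Remark}
Theorem \ref{thm:index} places the critical slab variance roughly between $c_*$ and $p^2c_*$, and both ends occur. For $s<t\le r$, Lemma \ref{lem:pack} gives $c_*=O(n)$. The models with one extra variable give $1/\Pi_t(\gamma^0)\ge(p-s)(1+2nc)^{-1/2}$, so consistency fails for $c\le p^{2-\tau}$. At the other end, take $t=\lfloor\alpha n\rfloor$ with fixed $\alpha>1$ in Theorem \ref{thm:random}. The threshold is then $c=p^{2\alpha}$, while the choice $J=[p]$ in (\ref{index}) gives $c_*\ge p^{2\alpha-o(1)}$.
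\end{Remark}

\section{Conclusions}\label{sec:concl}

Under Assumptions \ref{A1} and \ref{A2}, the critical cap is of order $r\log c$ for the worst design and is asymptotic to $n\log c/(2\log p)$ for the best. The positive results hold without change for any prior on $\{|\gamma|\le t\}$ with $\pi(\gamma)/\pi(\gamma^0)$ bounded, which is the class allowed in \cite{SL13}.

We have not matched the constants $a_0$ and $A_0$. For bounded $d$, we have not located the threshold of a general design within the window of Theorem \ref{thm:index}. The proofs use the proper prior on $\sigma^2$ and a nonrandom $c$, and we make no claim for an improper variance prior or for a hyperprior on $c$.

\appendix
\section*{APPENDIX: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}

All inequalities are for large $n$, and $C$ denotes a constant that may change from line to line. Put $\kappa=1/2-1/(2+\delta)>0$, so that $p\le c^{1/2-\kappa}$. Any fixed power of $n$ is $p^{o(1)}$. We use Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.

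We also use the restricted isometry theorem \cite[Theorem 9.2]{FR13} in the following form.
\begin{quote}
(R) Let $\Xi$ be an $m\times q$ matrix with iid entries from a fixed sub-Gaussian law with mean zero and variance one, and let $\theta\in(0,1)$. There is a constant $C_1\ge1$, depending only on the law and $\theta$, with the following property. If $r\le q$ and $m\ge C_1r\log(eq/r)$, then with probability at least $1-2e^{-m/C_1}$ all eigenvalues of all matrices $\Xi_F^T\Xi_F/m$, $1\le|F|\le r$, lie in $[1-\theta,1+\theta]$.
\end{quote}

Five lemmas prepare the proof of Theorem \ref{thm:index}. The first treats small models along standard lines (compare \cite{NH14}). Its estimates are uniform over designs satisfying Assumption \ref{A1}, so it can be applied conditionally on a random design.

\begin{lemma}\label{lem:small}
Under Assumptions \ref{A1} and \ref{A2}, for every fixed $K$,
\[
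\sum_{\gamma\ne\gamma^0,\ |\gamma|\le Ks}w(\gamma)/w(\gamma^0)\to0\quad\text{in probability}.
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:small}}
Let $a=|\gamma^0\setminus\gamma|$, $b=|\gamma\setminus\gamma^0|$ and $u=\gamma\cup\gamma^0$. Then $|u|\le r$, and at most $s^ap^b$ models share the pair $(a,b)$. Adding a column $X_j$ to a model $F$ multiplies $\det W_F$ by $1+cX_j^T(I_n+cX_FX_F^T)^{-1}X_j$. This factor is at most $1+2nc\le c^2$. If $|F|<r$, it is at least $c\|(I_n-P_F)X_j\|^2\ge\lambda nc\ge c$. Hence
\[
c^b\det W_{\gamma^0}\le\det W_u\le c^{2a}\det W_\gamma .
\]

Let $R_\gamma=\|(I_n-P_\gamma)Y\|^2\le Q_\gamma$. We have $R_{\gamma^0}/n\to\sigma_0^2$ in probability. The least squares estimator on $\gamma^0$ has squared norm at most $2\|\beta^0\|^2+2\|\epsilon\|^2/(\lambda n)=O_\Pr(c)$. So (\ref{ridge}) gives $Q_{\gamma^0}\le R_{\gamma^0}+O_\Pr(1)$, and therefore
\begin{equation}\label{smallratio}
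\frac{w(\gamma)}{w(\gamma^0)}\le O_\Pr(1)\,c^{a-b/2}L_\gamma,\qquad
L_\gamma=\left(\frac{1+R_{\gamma^0}}{1+R_\gamma}\right)^{(n+\nu)/2},
\end{equation}
where the $O_\Pr(1)$ term does not depend on $\gamma$.

Put $\xi_u=(R_{\gamma^0}-R_u)/\sigma_0^2\sim\chi^2_b$ and $\mu_\gamma=(I_n-P_\gamma)X\beta^0$. The two inequalities
\[
\xi_u\le3b\log p,\qquad|\mu_\gamma^T\epsilon|\le2\sigma_0\|\mu_\gamma\|\sqrt{(a+b)\log p}
\]
fail with probabilities at most $(\sqrt5\,p^{-6/5})^b$ and $2p^{-2(a+b)}$, and the first is trivial for $b=0$. By union bounds over $u$ and over $\gamma$, they hold for all models in the sum with probability tending to one. We work on this event and set $\eta=\kappa/4$.

Suppose first that $a\le\eta b$, so that $b\ge1$. Since $R_\gamma\ge R_u$ and $b\log p=o(n)$ uniformly, with probability tending to one all these models satisfy
\[
L_\gamma\le e^{(1+\eta)\xi_u/2}\le p^{3\eta b}e^{(1-\eta)\xi_u/2}.
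\]
The right side has mean $p^{3\eta b}\eta^{-b/2}$. As $scp^3\le c^3$, Markov's inequality bounds the sum of (\ref{smallratio}) over these models by
\[
O_\Pr(1)\sum_{b\ge1}(b+1)\left[(scp^3)^\eta\eta^{-1/2}pc^{-1/2}\right]^b=O_\Pr(c^{-\kappa/4}).
\]

Suppose next that $a>\eta b$. Assumption \ref{A1} gives $\|\mu_\gamma\|^2\ge\lambda na\psi^2$, so $(a+b)\log p=o(\|\mu_\gamma\|^2)$ uniformly. Thus
\[
R_\gamma\ge\|\mu_\gamma\|^2+2\mu_\gamma^T\epsilon+R_u\ge R_{\gamma^0}+\lambda na\psi^2/2 .
\]
With probability tending to one, it follows that
\[
-\log L_\gamma\ge C^{-1}n\min\{1,a\psi^2\}\ge C^{-1}a\min\{n/s,n\psi^2\}.
\]
By Assumption \ref{A2} (iii), $L_\gamma\le c^{-Ma}$ for any fixed $M$. These models contribute at most $O_\Pr(1)\sum_{a\ge1}[s(p+1)^{1/\eta}c^{1-M}]^a$, which tends to zero for large $M$. \hfill$\Box$

\medskip
The next lemma bounds the weight of a model of any size in terms of any of its nonsingular subsets. Let $\mathcal E=\{n\sigma_0^2/2\le\|\epsilon\|^2\le2n\sigma_0^2\}$, so that $\Pr(\mathcal E)\to1$.

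\begin{lemma}\label{lem:ball}
Under Assumptions \ref{A1} and \ref{A2}, for all $\gamma$ and all nonempty $B\subset\gamma$ with $\det G_B>0$,
\[
E\left\{1_{\mathcal E}\,\frac{w(\gamma)}{w(\gamma^0)}\right\}\le c^s\left(\frac{2\sigma_0^2n}c\right)^{|B|/2}\det(G_B)^{-1/2}.
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:ball}}
Let $M_\gamma=I_n+cX_\gamma X_\gamma^T$ and $\alpha_m=\Gamma(\frac{m+\nu}2)/\{\Gamma(\frac\nu2)\pi^{m/2}\}$. Then $\alpha_nw(\gamma)=f_\gamma(Y)$, where $f_\gamma$ is the density of the mixture of $N(0,\sigma^2M_\gamma)$ over $1/\sigma^2\sim\chi^2_\nu$. Let $f_*$ be the true density of $Y$.

Maximizing over the variance gives $f_*(Y)\le\{n/(2\pi e\|\epsilon\|^2)\}^{n/2}$. Stirling's formula gives $\alpha_n\ge C^{-1}\{n/(2\pi e)\}^{n/2}n^{(\nu-1)/2}$. Also $Q_{\gamma^0}\le\|\epsilon\|^2+C$ by (\ref{ridge}), so $(1+Q_{\gamma^0})^{(n+\nu)/2}\le C\|\epsilon\|^nn^{\nu/2}$ on $\mathcal E$. Hence, on $\mathcal E$,
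\[
f_*(Y)\le Cn^{1/2}(1+2nc)^{s/2}f_{\gamma^0}(Y).
\]
The expectation in the lemma is therefore at most
\[
Cn^{1/2}(1+2nc)^{s/2}\int_{\|y-X\beta^0\|^2\le2n\sigma_0^2}f_\gamma(y)\,dy .
\]

Let $m=|B|$, and let the columns of $H$ be an orthonormal basis of the span of $X_B$. Under $f_\gamma$, the density of $H^Ty$ is bounded by $\alpha_m\det(H^TM_\gamma H)^{-1/2}\le\alpha_m\det(cG_B)^{-1/2}$. On the domain of integration, $H^Ty$ lies in a ball of volume $(2\pi n\sigma_0^2)^{m/2}/\Gamma(\frac m2+1)$. So the integral is at most $Cn^{\nu/2}(2\sigma_0^2n/c)^{m/2}\det(G_B)^{-1/2}$. Finally, $Cn^{(\nu+1)/2}(1+2nc)^{s/2}\le c^s$. \hfill$\Box$

\medskip
We now choose the subset $B$. Fix $h\ge1$ and put $v(B)=\det(hG_B)$. The \emph{core} of a model $\gamma$ is the subset $B\subset\gamma$ that maximizes $v$, with ties broken by a fixed rule. Every core has $v(B)\ge v(\emptyset)=1$, so $X_B$ has full column rank. Given a core $B$, write $X_j=X_Bz_j+X_j^\perp$ with $X_j^\perp=(I_n-P_B)X_j$. The \emph{container} of $B$ is
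\[
J(B)=\left\{j\in[p]:\ \|z_j\|_\infty\le1,\ h\|X_j^\perp\|^2\le1\right\}.
\]

\begin{lemma}\label{lem:core}
Suppose Assumption \ref{A1} holds, and let $B$ be the core of a nonempty model $\gamma$.
\begin{enumerate}[(i)]
\item $\gamma\subset J(B)$.
\item If $|B|<r$, then $\gamma=B$.
\item $\det(I_n+hS_{J(B)})\le e\,2^{|B|}v(B)$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:core}}
Clearly $B\subset J(B)$. Let $j\in\gamma\setminus B$ and $i\in B$. Adding a column multiplies a Gram determinant by the squared distance of that column from the span of the others. Hence maximality gives
\[
1\ge\frac{v(B\cup\{j\})}{v(B)}=h\|X_j^\perp\|^2,\qquad
1\ge\frac{v((B\setminus\{i\})\cup\{j\})}{v(B)}\ge z_{ji}^2 .
\]
This proves (i). If $|B|<r$, every $j\notin B$ has $\|X_j^\perp\|^2\ge\lambda n>1$, which proves (ii).

For (iii), write $J=J(B)$ and $Z=|J|^{-1}\sum_{j\in J}z_jz_j^T$. Apply Fischer's inequality to the splitting of $\mathbb R^n$ into the span of $X_B$ and its orthogonal complement. The second block of $I_n+hS_J$ has determinant at most $\exp(h|J|^{-1}\sum_{j\in J}\|X_j^\perp\|^2)\le e$. The first block has determinant
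\[
\det(I+hG_BZ)=v(B)\det\{(hG_B)^{-1}+Z\}.
\]
The $i$th diagonal entry of $(hG_B)^{-1}$ is $v(B\setminus\{i\})/v(B)\le1$, and $Z_{ii}\le1$. Hadamard's inequality bounds the last determinant by $2^{|B|}$. \hfill$\Box$

\medskip
Let $n_B$ be the number of models of size at most $t$ whose core is $B$. Fix $K$. Since $Ks<r$, Lemma \ref{lem:core} (ii) shows that a model with more than $Ks$ elements has a core with more than $Ks$ elements. Lemma \ref{lem:ball} then gives
\begin{equation}\label{master}
E\Bigg\{1_{\mathcal E}\sum_{Ks<|\gamma|\le t}\frac{w(\gamma)}{w(\gamma^0)}\Bigg\}\le
\Lambda:=c^s\sum_{\text{cores }B:\ |B|>Ks}\frac{n_B}{\sqrt{v(B)}}\left(\frac{2\sigma_0^2nh}c\right)^{|B|/2}.
\end{equation}
By Lemma \ref{lem:small}, posterior consistency follows once $\Lambda\to0$ for some fixed $K$ and some $h\ge1$.

The lower bounds on posterior mass rest on the following inequality.

\begin{lemma}\label{lem:lower}
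For all $X$ and $Y$, all $t\ge s$, and all nonempty $J\subset[p]$,
\[
1/\Pi_t(\gamma^0)\ge(p+1)^{-s}N_t(|J|)\det(I_n+ctS_J)^{-1/2}.
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:lower}}
For $F\subset J$ with $|F|\le t$, let $F'$ consist of the first $\min\{t-s,|F\setminus\gamma^0|\}$ elements of $F\setminus\gamma^0$. Then $|F\setminus F'|\le s$, so the map $F\mapsto\gamma^0\cup F'$ is at most $(p+1)^s$-to-one. Its values have size at most $t$. By (\ref{ridge}), $Q_{\gamma^0\cup F'}\le Q_{\gamma^0}$. By Fischer's inequality and monotonicity, $\det W_{\gamma^0\cup F'}\le\det W_{\gamma^0}\det W_F$. Hence
\[
1/\Pi_t(\gamma^0)\ge(p+1)^{-s}\sum_F\det(I_n+cX_FX_F^T)^{-1/2}.
\]
By symmetry, the average of $X_FX_F^T$ over the $N_t(|J|)$ sets $F$ equals $S_J$ times the average of $|F|$, which is at most $t$. The function $\det(\cdot)^{-1/2}$ is convex and decreasing on positive definite matrices, so Jensen's inequality gives the result. \hfill$\Box$

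\begin{lemma}\label{lem:eig}
Suppose Assumption \ref{A1} holds, and let $J\subset[p]$ be nonempty.
\begin{enumerate}[(i)]
\item If $|J|\le r$ and $x\ge4/\lambda$, then $\det(I_n+xS_J)^{1/2}\ge N_t(|J|)$.
\item If $|J|>r$, then at least $r$ eigenvalues of $S_J$ are at least $\lambda/n$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:eig}}
In case (i), $S_J$ has $|J|$ eigenvalues that are at least $\lambda n/|J|\ge\lambda$, and $N_t(|J|)\le2^{|J|}$.

In case (ii), let $P$ be the projection onto the top $r-1$ eigenvectors of $S_J$. For each $F\subset J$ with $|F|=r$ there is a unit vector $z$ with $PX_Fz=0$. Thus $\sum_{j\in F}\|(I_n-P)X_j\|^2\ge\|X_Fz\|^2\ge\lambda n$. Averaging over $F$ gives $\tr\{(I_n-P)S_J\}\ge\lambda n/r\ge\lambda$. This trace is at most $n$ times the $r$th largest eigenvalue. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:index}}
(i) Take $h=c_*$. By Lemma \ref{lem:core} and (\ref{index}), every nonempty core satisfies
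\[
n_B\le N_t(|J(B)|)\le\det(I_n+c_*S_{J(B)})^{1/2}\le\{e\,2^{|B|}v(B)\}^{1/2}.
\]
So the volumes cancel in (\ref{master}). There are at most $p^m$ cores of size $m$. With $K=8/\tau$, we get
\[
\Lambda\le\sqrt e\,c^s\sum_{m>Ks}\left(\frac{4\sigma_0^2np^2c_*}c\right)^{m/2}\le\sqrt e\,c^s\sum_{m>Ks}c^{-\tau m/4}\to0 .
\]

(ii) Put $x=cp^{\tau/2}$. Since $1\le x<c_*$, some $J$ has $N_t(|J|)>\det(I_n+xS_J)^{1/2}$. By Lemma \ref{lem:eig}, $|J|>r$, and at least $r$ eigenvalues of $ctS_J$ are at least one. Moreover $x\ge ct$, because $t\le n^2$. Lemma \ref{lem:lower} now gives
\[
\frac1{\Pi_t(\gamma^0)}\ge(p+1)^{-s}\left\{\frac{\det(I_n+xS_J)}{\det(I_n+ctS_J)}\right\}^{1/2}\ge(p+1)^{-s}\left(\frac{p^{\tau/2}}{2n^2}\right)^{r/2}.
\]
The right side tends to infinity, since $s=o(r)$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:ceiling}}
By monotonicity we may take $t=\lceil(1+\tau)d\rho/2\rceil$, so that $s\le t\le n^2$. Apply Lemma \ref{lem:lower} with $J=[p]$. We have $N_t(p)\ge(p/t)^t$ and $\det(I_n+ctS_J)\le(1+2nct)^\rho$. Hence
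\[
-\log\Pi_t(\gamma^0)\ge(1-o(1))\,t\log p-(1+o(1))\frac\rho2\log c-2s\log p\ge\left(\frac\tau2-o(1)\right)\rho\log c .
\]
The right side does not depend on $Y$ and tends to infinity. \hfill$\Box$

\medskip
Theorem \ref{thm:worst} rests on the following bound for the index.

\begin{lemma}\label{lem:pack}
Under Assumption \ref{A1}, $c_*(X,t)\le(4n/\lambda)\exp(C_2\max\{1,t/r\})$, where $C_2$ depends only on $\lambda$.
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:pack}}
Since $c_*$ is nondecreasing in $t$, assume $t\ge r$. By Lemma \ref{lem:eig} (i), only sets with $|J|>r$ need to be checked. Let $V$ be the span of the eigenvectors of $S_J$ with eigenvalue at least $\lambda/(4n)$, and let $m=\dim V$. Lemma \ref{lem:eig} (ii) gives $m\ge r$.

The average of $\dist^2(X_j,V)$ over $j\in J$ is at most $\lambda/4$. So some $q\ge|J|/2$ of these columns have $\dist^2(X_j,V)\le\lambda/2$. Let $u_1,\ldots,u_q$ be their projections onto $V$. For a set of at most $r$ of these columns, projection changes the Gram matrix by at most $r\lambda/2\le\lambda n/2$ in operator norm. Hence any $r$ or fewer of the $u_j$ have a Gram matrix with smallest eigenvalue at least $\lambda n/2$.

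We claim that
\begin{equation}\label{packing}
q\le4r\exp(C_3m/r),\qquad C_3=6\log(1+4/\sqrt\lambda).
\end{equation}
We may assume $q>4r$. Put $\ell=\lfloor r/2\rfloor\ge r/3$, and form $\ell$ disjoint groups of $g=\lfloor q/\ell\rfloor\ge q/r$ vectors. A word in $[g]^\ell$ selects one vector from each group. A Hamming ball of radius $\ell/2$ contains at most $2^\ell g^{\ell/2}$ words. A greedy choice therefore gives at least $(g/4)^{\ell/2}$ words, any two of which differ in more than $\ell/2$ positions.

For each such word, averaging over signs shows that some signed sum of its $\ell$ vectors has squared norm at most $2n\ell$. The difference of two of these sums involves at most $r$ vectors, and at least $\ell$ of its coefficients are $\pm1$. Its squared norm is thus at least $\lambda n\ell/2$. Comparing volumes of balls in $V$ gives $(g/4)^{\ell/2}\le(1+4/\sqrt\lambda)^m$, which implies (\ref{packing}).

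We have $N_t(|J|)\le(e\max\{1,|J|/t\})^t$, $|J|\le2q$, $t\ge r$ and $m\ge r$. Therefore
\[
\log N_t(|J|)\le t\{\log(8e)+C_3m/r\}\le(C_3+4)\,tm/r .
\]
On the other hand, $\det(I_n+xS_J)\ge\{x\lambda/(4n)\}^m$. The lemma follows with $C_2=2(C_3+4)$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:worst}}
(i) Take $a_0=\kappa/(2C_2)$. Lemma \ref{lem:pack} gives $c_*\le c^\kappa$, so $p^2c_*\le c^{1-\kappa}$. Also $t\le n^2$, because $r\le n$ and $\log c=o(n)$. Apply Theorem \ref{thm:index} (i).

(ii) Let $C_1$ be the constant in (R) for random signs and $\theta=(1-\lambda)/2$, and take $A_0=2C_1$. Suppose $A_0r\log p\le n$, and put $\rho=\lfloor A_0r\log p\rfloor$. By (R), some $\rho\times p$ matrix with entries $\pm\sqrt{n/\rho}$, completed by $n-\rho$ zero rows, satisfies (\ref{rip}). Since $t\ge d\rho$, Theorem \ref{thm:ceiling} applies. If instead $A_0r\log p>n$, then $t\ge dn$, and Theorem \ref{thm:ceiling} applies with $\rho=n$. \hfill$\Box$

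\subsection*{Proof of Theorem \ref{thm:mode}}
We construct a random design, exhibit a model that beats $\gamma^0$, and then fix a realization of the design.

\textbf{Step I}: the design. With $C_1$ as in the previous proof, put
\[
D=\lceil\log_2\log c\rceil,\qquad k=\lceil24C_1r\log c\rceil,\qquad q=k2^D,\qquad m=\lceil C_1r\log(eq/r)\rceil .
\]
Then $m\le3C_1rD=o(k)$, $kD=o(n)$ and $q+s\le p$. Split $\mathbb R^n=\mathbb R^m\oplus(\mathbb R^D)^k\oplus\mathbb R^{n'}$, where $n'=n-m-kD$. Choose $q$ indices outside $\gamma^0$ and label them by the pairs $(i,\omega)\in[k]\times\{-1,1\}^D$. Define
\[
X_{(i,\omega)}=\left(u_{i,\omega},\ c^{-1/2}e_{i,\omega},\ 0\right).
\]
Here the unit vector $e_{i,\omega}\in(\mathbb R^D)^k$ equals $\omega/\sqrt D$ in block $i$ and zero elsewhere. The entries of the $u_{i,\omega}$ are independent random signs times $\sqrt{n/m}$. The other $p-q$ columns are supported on $\mathbb R^{n'}$, where their entries are independent random signs times $\sqrt{n/n'}$.

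The two families of columns are orthogonal to each other. The middle components change any Gram matrix of order at most $r$ by at most $r/c$ in operator norm. By (R), condition (\ref{rip}) holds with probability tending to one.

\textbf{Step II}: the competing model. Let $\epsilon_{(i)}\in\mathbb R^D$ be the noise in block $i$, and put
\[
F=\{(i,\operatorname{sign}\epsilon_{(i)}):i\in[k]\},\qquad \xi_i=\|\epsilon_{(i)}\|_1/\sqrt D .
\]
By the law of large numbers, $\|\xi\|^2\ge(\sum_i\xi_i)^2/k=(2/\pi+o_\Pr(1))\sigma_0^2kD$.

Let $U$ be the $m\times k$ matrix of first components of $X_F$, and let $P$ be the projection onto its row space. Given $\epsilon$, the law of $U$ is invariant under signed permutations of its columns. So $E(P\mid\epsilon)$ is a multiple of $I_k$ with trace at most $m=o(k)$. Thus $z=(I_k-P)\xi$ satisfies $Uz=0$ and $\|z\|^2=(1-o_\Pr(1))\|\xi\|^2$.

In (\ref{ridge}), keep the minimizing coefficients for $\gamma^0$ and give $F$ the coefficients $\sqrt c\,z/2$. The added fit lies in $(\mathbb R^D)^k$, where the residual of $\gamma^0$ equals the noise. Since $z^T\xi=\|z\|^2$,
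\[
Q_{\gamma^0\cup F}\le Q_{\gamma^0}-z^T\xi+\|z\|^2/4+\|z\|^2/4=Q_{\gamma^0}-\|z\|^2/2 .
\]
As $Q_{\gamma^0}\le\|\epsilon\|^2+C$, this gives
\[
\frac{n+\nu}2\log\frac{1+Q_{\gamma^0}}{1+Q_{\gamma^0\cup F}}\ge\frac{n\|z\|^2}{4(1+Q_{\gamma^0})}\ge\left(\frac1{2\pi}-o_\Pr(1)\right)kD .
\]
For the determinants, orthogonality gives
\[
\frac12\log\frac{\det W_{\gamma^0\cup F}}{\det W_{\gamma^0}}=\frac12\log\det(2I_k+cU^TU)\le k+m\log c\le k+\frac{kD}8 ,
\]
because $U^TU$ has rank at most $m$ and trace $nk$. Now $1/(2\pi)>1/8$ and $D\to\infty$. Hence $w(\gamma^0\cup F)>w(\gamma^0)$ with probability tending to one.

\textbf{Step III}: fixing the design. By Fubini's theorem, there are realizations of $X$ satisfying (\ref{rip}) for which the last inequality holds with probability tending to one over $\epsilon$. With $A_1=25C_1$, we have $|\gamma^0\cup F|=k+s\le t$. Thus $w(\widehat\gamma_t)>w(\gamma^0)$ with probability tending to one. Lemma \ref{lem:small} then gives $\Pr(|\widehat\gamma_t|\le Ks)\to0$ for every fixed $K$. \hfill$\Box$

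\subsection*{Proof of Proposition \ref{prop:B1}}
Since $s\log p=o(n)$, we can choose $r$ with $s=o(r)$ and $r\log p=o(n)$. Let $l\ge\eta n$ be the codimension of $V$.

(a) The least singular value of an $n\times r$ standard Gaussian matrix is below $\sqrt n-\sqrt r-x$ with probability at most $e^{-x^2/2}$ \cite[Theorem II.13]{DS01}. Also $\Pr(\chi^2_n>2n)\le e^{-n/8}$. Union bounds give Assumption \ref{A1}, with $\lambda=\lambda_0/4$, with probability tending to one.

Given the other columns, $X_j$ is Gaussian with covariance $I_n/(\Sigma^{-1})_{jj}\succeq\lambda_0I_n$. Its projection onto $V^\perp$ has density at most $(2\pi\lambda_0)^{-l/2}$. The unit ball of $V^\perp$ has volume at most $(2\pi e/l)^{l/2}$. So the conditional probability is at most $\{e/(\lambda_0l)\}^{l/2}\le1/p$.

(b) Assumption \ref{A1} follows from (R) with $\theta=1/2$. By \cite[Corollary 3.1]{RV13}, $\Pr(|\dist(X_j,V)-\sqrt l|>x)\le2e^{-x^2/C}$ for all $x>0$. Take $x=\sqrt l/2$ and use $\log p=o(n)$. \hfill$\Box$

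\subsection*{Proof of Theorem \ref{thm:random}}
The case $t\ge(1+\tau)dn/2$ follows from Theorem \ref{thm:ceiling}. For the other case, we apply (\ref{master}) conditionally on $X$, with $h=1$ and $K=4/\kappa$. We show that $\Lambda\to0$ in probability, using $v(B)\ge1$ and splitting the cores by size.

Fix a set $B$ with $|B|\le(1-\tau/2)n$, and let $T_B=\{j\notin B:\|(I_n-P_B)X_j\|\le1\}$. By Lemma \ref{lem:core} (i), $n_B\le2^{|T_B|}$. The event $\{j\in T_B\}$ depends only on $X_j$ and $X_B$. Integrating out one column at a time, Assumption \ref{B1} gives $\Pr(F\subset T_B)\le p^{-|F|}$ for every $F$. Hence
\[
E\,2^{|T_B|}=\sum_F\Pr(F\subset T_B)\le(1+1/p)^p\le e .
\]
The part of $\Lambda$ coming from these cores therefore has mean at most
\begin{equation}\label{nocap}
e\,c^s\sum_{m>Ks}(2\sigma_0^2np^2/c)^{m/2}\le e\,c^s\sum_{m>Ks}c^{-\kappa m/2}\to0 .
\end{equation}
For the larger cores we use $\sum_Bn_B\le(p+1)^t$. When $t\le(1-\tau)dn/2$, their contribution is at most
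\[
c^s(p+1)^t(2\sigma_0^2n/c)^{(1-\tau/2)n/2}\le c^{-(\tau/4-o(1))n}\to0 .
\]
This proves posterior consistency.

The bound (\ref{nocap}) does not depend on $t$, so it also holds for $t=p$. With Lemma \ref{lem:small}, it shows that the models other than $\gamma^0$ whose cores have size at most $n/2$ have total weight $o_\Pr(w(\gamma^0))$. A model whose core $B$ is larger has $w(\gamma)\le\det(cG_B)^{-1/2}\le c^{-n/4}$. On $\mathcal E$ and under Assumption \ref{A1}, $w(\gamma^0)\ge c^{-s}(Cn)^{-(n+\nu)/2}=c^{-o(n)}$. Hence $\gamma^0$ is the unique maximizer of $w$ over all models with probability tending to one. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:nothing}}
Put $t_1=\lfloor(1+\delta/4)n\rfloor$. Since $dn/2\ge(1+\delta/2)n$, Theorem \ref{thm:random} gives $\Pi_{t_1}(\gamma^0)\to1$ and $\Pi_t(\gamma^0)\to0$. So the models of size at most $t_1$ have total mass $\Pi_t(\gamma^0)/\Pi_{t_1}(\gamma^0)\to0$ under $\Pi_t$.

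Now let $|\gamma|=k\in(t_1,t]$, and put $A=X_\gamma X_\gamma^T$. This is a Wishart matrix. Its determinant is a product of independent $\chi^2_{k-i}$ variables, $0\le i<n$, and $EA^{-1}=I_n/(k-n-1)$ \cite[Section 3.2]{M82}. With $\Delta_k=E\det A$, it follows that
\[
\Delta_k\,E(\det A)^{-1}=\frac{k(k-1)}{(k-n)(k-n-1)}\le C,\qquad E\tr A^{-1}\le C .
\]
Let $\mu_k=(c^n\Delta_k)^{-1/2}$, $T=\sum_{t_1<|\gamma|\le t}\mu_{|\gamma|}$ and $\theta=st/p\to0$. Since $w(\gamma)\le\det(cA)^{-1/2}$, we have $Ew(\gamma)\le C\mu_k$. At most a fraction $\theta$ of the models of size $k$ meet $\gamma^0$. Hence the models of size in $(t_1,t]$ that meet $\gamma^0$ have total weight $O_\Pr(\theta T)$.

It remains to bound the denominator of (\ref{post}) from below. Call $\gamma$ good if $\det A\le\Delta_k/\theta$ and $\tr A^{-1}\le n$. Each model is good with probability at least $1-\theta-C/n$. By Markov's inequality, the good models account for at least half of the sum $T$ with probability tending to one. Also $\|Y\|^2\le n^2p$ with probability tending to one, because $E\|Y\|^2\le n(p+\sigma_0^2)$. On this event a good model satisfies
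\[
\det W_\gamma=\det(cA)\det\{I_n+(cA)^{-1}\}\le e^{n/c}c^n\Delta_k/\theta,\qquad Q_\gamma\le n^3p/c\le1/n ,
\]
and so $w(\gamma)\ge C^{-1}\sqrt\theta\,\mu_k$. The denominator is therefore at least $C^{-1}\sqrt\theta\,T$ with probability tending to one. The models that meet $\gamma^0$ thus have posterior mass $o_\Pr(1)+O_\Pr(\sqrt\theta)$, which tends to zero. \hfill$\Box$

\end{document}
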